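\documentclass[journal]{IEEEtran}

\usepackage[fleqn]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\E{\mathcal{E}}
\def\C{\mathcal{C}}
\def\Hon{\mathcal{H}}
\def\Zs{\mathcal{Z}}
\def\B{\mathcal{B}}
\def\Ex{\mathbb{E}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\view{{\sf View}}
\DeclareMathOperator{\fr}{frac}
\DeclareMathOperator{\rd}{round}
\DeclareMathOperator{\supp}{supp}

\title{\LARGE \bf A Phase Transition in the Privacy of Modulo-One Average Consensus under Gaussian Wiretaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average consensus protocol of Gupta, Katz and Chopra masks $n$ real inputs from $[0,1/n)$ modulo one. It is perfectly private if the honest agents stay connected and their links are secret. This paper studies how far secrecy of the links can be relaxed. We let the adversary read every exchanged random value up to an independent Gaussian error, of total variance $\sigma^2$ per link, and we measure leakage in statistical distance. On periodic $d$-dimensional grids with $\sigma$ fixed, the outcome depends on $d$. For $d=1$ the leakage tends to one. For $d\ge3$ it is $\Theta(n^{-1/2})$ for every $\sigma>0$. For $d=2$ there is a phase transition: the leakage is $\Theta(n^{-1/2})$ if $\sigma\ge0.27$, but stays close to one if $\sigma$ is below a small absolute constant. The lower bound comes from a multiscale attack. It shows that, for small $\sigma$, reduction modulo one adds almost no privacy on any network of at most quadratic growth.
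\end{abstract}

\section{Introduction}

\emph{Distributed average consensus} lets the agents of a network, such as a field of sensors, agree on the mean of their inputs by talking only to their neighbors. Gupta, Katz and Chopra~\cite{gkc19} make this computation private for bounded real inputs. Neighbors exchange uniform values from $[0,1)$, and each agent adds a signed sum of these values to its input, modulo one. Passive colluding agents that do not form a vertex cut then learn only the sum of the other inputs.

This guarantee assumes that the exchanged values are exactly uniform and that links between honest agents reveal nothing. We ask what remains when every link can be read with some noise. No link is then secret, and connectivity no longer decides the question.

Two existing methods give bounds. The first ignores the reduction modulo one and treats the adversary's errors as real Gaussian masks. Such masks are well understood~\cite{gkc17,ggcv,gopa,decor}, and their leakage is governed by the inverse of the graph Laplacian. On a planar grid this method gives only a constant bound. The second method shows that the masks are nearly uniform, through the smoothing parameter or flatness factor of a lattice~\cite{mr,llbs}. On networks of bounded degree it needs noise variance of order $\log n$. Neither method says what the reduction contributes at a fixed noise level. Recent work on private summation with leakage~\cite{cky} concerns finite fields and keys chosen by the designer.

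Our question is related to statistical physics. Given its view, the adversary's uncertainty about the integers lost in the reduction is a lattice Coulomb gas with random offsets. Without offsets, such gases exhibit Debye screening in three dimensions~\cite{brydges} and the Kosterlitz--Thouless transition in two~\cite{kt,fs}. With offsets, the planar model is a random-phase XY model of Villain type on the Nishimori line, for which physicists predict a transition~\cite{rsn,on}.

The closest rigorous results known to us are the following. Garban and Sep\'ulveda~\cite{gs} prove a transition for reconstructing a planar Gaussian free field from its fractional part. The covariance of their field is the inverse Laplacian, so the unknown integers interact only along edges. Our covariance is the Laplacian itself, and the integers interact at all distances. Abbe et al.~\cite{ammss} and Garban and Spencer~\cite{gsp} study the recovery of phases from noisy differences on grids. At low noise this is possible in dimension at least three, whereas in the plane it is impossible~\cite{ammss}. These works do not estimate the statistical distance studied here.

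\subsection{Summary of Contribution}

We analyze the protocol of~\cite{gkc19}, unchanged, under independent Gaussian tap errors of variance $\sigma^2$ per link.
\begin{enumerate}
\item \emph{Lower bound.} Suppose balls of radius $r$ contain $O(r^2)$ agents and $\sigma$ is below a constant independent of $n$. Then the leakage is nearly as large as if no reduction had taken place (Theorem~\ref{thm:low}). This holds even though ordinary rounding misjudges a constant fraction of the lost integers.
\item \emph{Upper bounds.} Suppose the rows of the pseudoinverse of the Laplacian are bounded in $\ell^q$ for some finite $q$. Then, for every $\sigma>0$, the leakage between two inputs with equal sums is at most a constant times their Euclidean distance (Theorem~\ref{thm:screen}). The same holds on the planar grid if $\sigma\ge0.27$ (Theorem~\ref{thm:high}). On grids this improves the Gaussian-mask bound by a factor of order $n^{1/d}$, and the resulting order is optimal.
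\end{enumerate}
Together these results show that the planar grid has a critical noise level strictly between zero and infinity (Corollary~\ref{cor:main}). To the best of our knowledge, this transition in privacy has not been established before.

\section{Notation and Preliminaries}

We write $\fr$ for the fractional part and $\rd$ for the nearest integer, with ties broken toward zero. Both act on vectors entrywise. The Euclidean norm is $\|\cdot\|$, the unit vector at $x$ is $\one_x$, and $\Phi$ is the standard normal distribution function. Statistical distance means total variation distance.

Let $\G=\{\V,\E\}$ be a simple connected graph on $n\ge2$ nodes, with graph distance $d(x,y)$ and closed balls $B(x,r)$. Let $\nabla$ be its $|\V|\times|\E|$ signed incidence matrix, $L=\nabla\nabla^T$ its Laplacian, and $L^+$ the pseudoinverse of $L$. The range of $\nabla$ is
\[\textstyle \Zs=\{v\in\mathbb{R}^n:\ \sum_x v_x=0\}.\]
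A vector indexed by edges is a \emph{flow}. For $N\ge3$, the \emph{periodic grid} $\mathbb{T}_N^d$ is $(\mathbb{Z}/N\mathbb{Z})^d$ with nearest-neighbor edges, so $n=N^d$.

\begin{definition}
For a positive integer $A$, a graph has \emph{$A$-quadratic growth} if $|B(x,r)|\le Ar^2$ for all $x$ and all $r\ge1$.
\end{definition}

All degrees in such a graph are less than $A$. The grid $\mathbb{T}_N^2$ has $5$-quadratic growth.

We use a standard consequence of Kesten's theorem~\cite{kesten}, planar duality and subcritical exponential decay; see~\cite[Chs.~5 and~11]{grimmett}.

\begin{lemma}\label{lem:perc}
Let each edge of $\mathbb{Z}^2$ be open independently with probability $p>1/2$. There are $c,C>0$ such that every rectangle with between $m$ and $2m$ nodes on each side has open left--right and top--bottom crossings, except with probability at most $Ce^{-cm}$.
\end{lemma}

\subsection{Problem Formulation}

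Agent $i$ holds an input $s_i\in[0,\eta)$, where $0<\eta\le1/n$. The choice in~\cite{gkc19} is $\eta=1/n$. A set $\C$ of passive agents colludes, and the honest agents $\Hon=\V\setminus\C$ induce a connected subgraph.

As in~\cite{gkc19}, the adversary knows the inputs, random values and messages of $\C$, as well as all effective inputs (defined below). In addition, whenever an honest agent $i$ sends a value $r_{ij}$ to an honest agent $j$ in the first phase, the adversary obtains the \emph{tap}
\[t_{ij}=\fr(r_{ij}-\xi_{ij}).\]
The errors $\xi_{ij}\sim N(0,\sigma^2/2)$ are independent of each other and of everything else. We write $\view_\C(s)$ for all of this information.

\begin{definition}
The \emph{leakage} $\eps$ is the supremum of the statistical distance between $\view_\C(s)$ and $\view_\C(s')$, over all $s,s'\in[0,\eta)^n$ with $s_\C=s'_\C$ and $\sum_is_i=\sum_is'_i$.
\end{definition}

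Without taps, $\eps=0$ by~\cite[Theorem~1]{gkc19}.

\section{Distributed Average Consensus over Tapped Links}

The first phase of the protocol of~\cite{gkc19} has three steps.
\begin{enumerate}
\item Agent $i$ sends an independent uniform $r_{ij}\in[0,1)$ to each neighbor $j$.
\item It forms the mask $a_i=\fr\big(\sum_j(r_{ji}-r_{ij})\big)$.
\item It forms the effective input $\tilde s_i=\fr(s_i+a_i)$.
\end{enumerate}
In the second phase the agents run a consensus algorithm on $\tilde s$ and recover $\sum_is_i=\fr(\sum_i\tilde s_i)$.

We first simplify the view. For an edge $e=\{i,j\}$ between honest agents with $i<j$, put $\xi_e=\xi_{ji}-\xi_{ij}\sim N(0,\sigma^2)$. Since the $r_{ij}$ are uniform, the taps are uniform and independent of the errors. The adversary can remove from $\tilde s_\Hon$ the contributions of the taps and of the values known to $\C$. This invertible operation leaves $\fr(s_\Hon+\nabla_\Hon\xi)$, where $\nabla_\Hon$ is the incidence matrix of the honest subgraph. The rest of the view is independent of this vector, and its law does not depend on $s_\Hon$. The same vector arises if there are no taps but each $r_{ij}$ is the fractional part of an $N(0,\sigma^2/2)$ variable.

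A coalition therefore only replaces $\G$ by the honest subgraph, and from now on we take $\C=\emptyset$. Put
\[z=\nabla\xi,\qquad Y=\fr(z).\]
For $v\in\Zs$, let $P_v$ be the law of $\fr(v+z)$, and let $\Delta(v)$ be its statistical distance from $P_0$. Translation modulo one preserves statistical distance, so
\begin{align}
\Delta(v+v')\le\Delta(v)+\Delta(v').\label{eq:sub}
\end{align}
Increasing $\sigma$ or adding edges adds independent noise, and so cannot increase $\Delta$.

Without the reduction, the distance between the Gaussian vectors $v+z$ and $z$ would be
\[\Delta^\circ(v)=2\Phi(\rho(v)/2)-1,\qquad \rho(v)^2=v^TL^+v/\sigma^2.\]
Clearly $\Delta\le\Delta^\circ$. With~\eqref{eq:sub}, this makes $\Delta$ continuous, and hence
\[\eps=\max\{\Delta(v):\ v\in\Zs,\ \|v\|_\infty\le\eta\}.\]
Let $\eps^\circ\ge\eps$ be the corresponding maximum of $\Delta^\circ$. It is the best bound available from an analysis that ignores the reduction.

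\subsection{Privacy Analysis}

A shift by an integer vector is invisible modulo one. The idea of our first result is to imitate a small shift, spread over many agents, by a signed combination of integer shifts that each involve two agents. The imitation is accurate when the entries of $L^+$ decay.

\begin{theorem}\label{thm:screen}
Let $\sigma>0$, let $q\ge2$ be an integer, and suppose that $\sum_y|L^+_{xy}|^q\le\Gamma$ for every $x$. Then
\[\Delta(v)\le C\|v\|\quad\text{for all }v\in\Zs,\]
where $C$ depends only on $q$, $\Gamma$ and $\sigma$. In particular, $\eps\le C\eta\sqrt n$.
\end{theorem}

The proof is given in Appendix~\ref{app:screen}.

In the plane, the entries of $L^+$ are not even bounded. For large $\sigma$, however, the error on a link can be regarded as uniform modulo one with probability above $1/2$, and such links percolate. Comparisons with percolation are familiar from reconstruction problems~\cite{ammss,pw}.

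\begin{theorem}\label{thm:high}
If $\G=\mathbb{T}_N^2$ and $\sigma\ge0.27$, then $\Delta(v)\le C\|v\|$ for all $v\in\Zs$, with an absolute constant $C$.
\end{theorem}

The proof is given in Appendix~\ref{app:high}. The next lemma, proved in Appendix~\ref{app:simple}, shows that these bounds have the right order and that they fail on a ring.

\begin{lemma}\label{lem:simple}
Fix $\sigma>0$.
\begin{enumerate}
\item[(a)] If all degrees are at most $D$, then $\eps\ge c\eta\sqrt n$ for $n\ge n_0$, where $c>0$ and $n_0$ depend only on $D$ and $\sigma$.
\item[(b)] On $\mathbb{T}_N^1$ with $\eta=1/n$, we have $\eps\to1$ as $N\to\infty$.
\end{enumerate}
\end{lemma}

We turn to the main lower bound. Rounding $Y$ does not recover $z$, because a constant fraction of the entries of $z$ lie outside $[-1/2,1/2]$. Our adversary does not try to locate these mistakes exactly. It cancels each one by an opposite mistake nearby, so that the total error has the form $\nabla h$ for a small random flow $h$. We measure random flows by the norm
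\[\|h\|_*=\sup_{\|\theta\|=1}\big(\Ex(\theta^Th)^2\big)^{1/2},\]
where $\theta$ ranges over deterministic flows. Note that $\|\xi\|_*=\sigma$.

\begin{lemma}\label{lem:unwrap}
Let $\G$ have $A$-quadratic growth, let $\sigma$ be small enough in terms of $A$ alone, and put $\lambda=3\exp(-1/(300A^2\sigma^2))$. There is a measurable function $\hat z$ of $Y$ such that
\[\hat z=z+\nabla h+u,\qquad \|h\|_*\le\lambda,\qquad \Pr[u\ne0]\le\lambda.\]
\end{lemma}

The proof is given in Appendix~\ref{app:unwrap}, and constructs $\hat z$ explicitly in $O(\log\log n)$ rounds. Removing neutral clusters at growing scales is an idea from~\cite{fs} and from hierarchical decoders~\cite{gacs,bh}. The difficulty here is that the net mistake in a region cannot be read exactly. A reading across one annulus may fail with constant probability at every scale. We take the median over logarithmically many disjoint annuli, which makes failure polynomially unlikely.

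Since $\lambda/\sigma\to0$ as $\sigma\to0$, the adversary can apply the optimal Gaussian test to $\hat z$ with little loss. This gives the following result, proved in Appendix~\ref{app:low}.

\begin{theorem}\label{thm:low}
For every $A$ and every $\alpha\in(0,1)$ there is $\sigma_0>0$ such that
\[(1-\alpha)\,\eps^\circ\le\eps\le\eps^\circ\]
for every connected graph of $A$-quadratic growth, every $\sigma\in(0,\sigma_0]$ and every $\eta$.
\end{theorem}

For grids we obtain the following picture (Appendix~\ref{app:cor}).

\begin{corollary}\label{cor:main}
Let $\G=\mathbb{T}_N^d$ and $\eta=1/n$. Fix $d$ and $\sigma>0$, and let $N\to\infty$.
\begin{enumerate}
\item If $d=1$, then $\eps\to1$.
\item If $d\ge3$, or if $d=2$ and $\sigma\ge0.27$, then $\eps=\Theta(n^{-1/2})$.
\item If $d=2$, then for each $\alpha>0$ there is $\sigma_1>0$ such that $\eps\ge1-\alpha$ for all $N$ whenever $\sigma\le\sigma_1$.
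\end{enumerate}
Hence for $d=2$ there is $\sigma_c\in(0,0.27]$ such that $\eps\to0$ if $\sigma>\sigma_c$, and $\eps\not\to0$ if $\sigma<\sigma_c$.
\end{corollary}

Shrinking the inputs lowers the leakage but does not remove the transition. On $\mathbb{T}_N^2$ with any $\eta\le1/n$, the same results give $\eps=\Theta(\eta n)$ for small fixed $\sigma$, and $\eps=\Theta(\eta\sqrt n)$ for fixed $\sigma\ge0.27$.

\section{Illustration}

Consider $\mathbb{T}_N^2$ with all inputs zero. Suppose that each of the four links at a node $x$ contributes $0.15$ to $z_x$, and that all other errors vanish.
\begin{enumerate}
\item We have $z_x=0.6$, and $z=-0.15$ at each neighbor. The adversary observes $0.6$ and $0.85$.
\item The representatives nearest to zero are $-0.4$ and $-0.15$. These five values sum to $-1$, whereas the true values sum to $0$. A reading around the five nodes thus detects a missing unit.
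\item The adversary restores this unit at a nearby node $y$, which need not be $x$. The remaining error is $\one_y-\one_x$.
\end{enumerate}
To compare two halves of the network, the adversary weights node $(x_1,x_2)$ by $\cos(2\pi x_1/N)$. An uncorrected mistake can change the weighted sum by $1$. A corrected one changes it by at most $2\pi d(x,y)/N$. With order $N^2$ mistakes of random sign, this suggests a total error of order $N$ before correction and of order $1$ after it. Lemma~\ref{lem:unwrap} makes the latter estimate rigorous.

The table compares the leakage with the Gaussian-mask bound, for $\eta=1/n$ and fixed $\sigma$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
Grid & Bound $\eps^\circ$ & Leakage $\eps$\\
\hline
$d=1$ & $\to1$ & $\to1$\\
$d=2$, small $\sigma$ & close to $1$ & close to $1$\\
$d=2$, $\sigma\ge0.27$ & $\Theta(1)$ & $\Theta(n^{-1/2})$\\
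$d\ge3$ & $\Theta(n^{1/d-1/2})$ & $\Theta(n^{-1/2})$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

On periodic grids of dimension at least three, the protocol of~\cite{gkc19} has vanishing leakage when its secret links are replaced by links tapped with any fixed Gaussian error. On planar grids the error must reach a positive threshold, and on rings no fixed error suffices.

Our lower bounds concern this protocol only. Agents with exact arithmetic can multiply their masks by an integer $M$, which turns $\sigma$ into $M\sigma$. By Corollary~\ref{cor:main}, the choice $M=\lceil0.27/\sigma\rceil$ gives vanishing leakage on planar grids, while no fixed $M$ does so on rings.

We have not determined $\sigma_c$, or the rate of decay for $\sigma_c<\sigma<0.27$. The value of $\sigma_0$ given by our proof is extremely small, and the constant in Theorem~\ref{thm:screen} grows rapidly as $\sigma\to0$. Estimates for networks of practical size remain open.

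\appendix

\subsection{Proof of Theorem~\ref{thm:screen}}\label{app:screen}

The vector $z$ is Gaussian on $\Zs$ with covariance $\sigma^2L$. For $v\in\Zs$ define
\[X_v=v^TL^+z/\sigma^2,\qquad U_v=\exp\big(X_v-\rho(v)^2/2\big).\]
Then $U_v$ is the density of the law of $v+z$ with respect to that of $z$. With $t=v^TL^+v'/\sigma^2$, Gaussian integration gives
\begin{align}
\Ex X_vX_{v'}=\Ex X_vU_{v'}=t,\qquad \Ex U_vU_{v'}=e^t.\label{eq:gauss}
\end{align}

The density of $P_v$ with respect to $P_0$ is $\Ex[U_v\mid Y]$. By~\eqref{eq:sub}, for every positive integer $m$,
\[\Delta(v)\le m\Delta(v/m)=\tfrac12\Ex\big|\Ex[m(U_{v/m}-1)\mid Y]\big|.\]
As $m\to\infty$, we have $m(U_{v/m}-1)\to X_v$ in mean square by~\eqref{eq:gauss}. Hence
\begin{align}
\Delta(v)\le\tfrac12\Ex\big|\Ex[X_v\mid Y]\big|.\label{eq:score}
\end{align}

If $k\in\Zs$ has integer entries, then $P_k=P_0$, so $\Ex[U_k\mid Y]=1$. By solving a Vandermonde system, choose $c_0,\dots,c_{q-1}$ so that the numbers $\mu_m=\sum_jc_jj^m$ satisfy $\mu_1=1$, and $\mu_m=0$ for all other $m\in\{0,\dots,q-1\}$. For integer $k\in\Zs$ put
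\[\textstyle W_k=X_k-\sum_jc_jU_{jk}.\]
Since $\mu_0=0$, we have $\Ex[W_k\mid Y]=\Ex[X_k\mid Y]$. With $t=k^TL^+k'/\sigma^2$, equation~\eqref{eq:gauss} gives
\begin{align}
\Ex W_kW_{k'}=-t+\sum_{j,j'}c_jc_{j'}e^{jj't}=\sum_{m\ge q}\frac{\mu_m^2t^m}{m!}.\label{eq:cov}
\end{align}

Because $v$ sums to zero, $v=n^{-1}\sum_{x,y}v_x(\one_x-\one_y)$. Thus $\Ex[X_v\mid Y]=\Ex[W\mid Y]$, where
\[\textstyle W=n^{-1}\sum_{x,y}v_xW_{\one_x-\one_y}.\]
For $k=\one_x-\one_y$ and $k'=\one_{x'}-\one_{y'}$ we have
\[\sigma^2t=L^+_{xx'}-L^+_{xy'}-L^+_{yx'}+L^+_{yy'},\]
so $|t|\le4\Gamma^{1/q}/\sigma^2$. On this interval the right side of~\eqref{eq:cov} is $O(|t|^q)$. Its absolute value is therefore at most
\[C_1\big(|L^+_{xx'}|^q+|L^+_{xy'}|^q+|L^+_{yx'}|^q+|L^+_{yy'}|^q\big),\]
with $C_1=C_1(q,\Gamma,\sigma)$. Averaging over $y$ and $y'$ yields
\[\Ex W^2\le C_1\sum_{x,x'}|v_x||v_{x'}|\Big(|L^+_{xx'}|^q+\frac{3\Gamma}{n}\Big).\]
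The symmetric matrix in parentheses has row sums at most $4\Gamma$, so $\Ex W^2\le4C_1\Gamma\|v\|^2$. Now~\eqref{eq:score} gives $\Delta(v)\le\sqrt{C_1\Gamma}\,\|v\|$.

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}

By monotonicity we may take $\sigma=0.27$ and delete the wrap-around edges. This leaves the $N\times N$ square. The density of $\fr(\xi_e)$ at $t$ is
\[1+2\sum_{k\ge1}e^{-2\pi^2\sigma^2k^2}\cos(2\pi kt)>0.515,\]
since $e^{-2\pi^2\sigma^2}<0.238$. It therefore equals $0.51+0.49\varphi(t)$ for a smooth positive density $\varphi$ on the circle. The relative entropy of a shift of $\varphi$ by $t$ with respect to $\varphi$ is smooth and periodic in $t$, and has minimum zero at $t=0$. So it is at most $C_1t^2$.

Declare each edge open independently with probability $0.51$. Draw $\fr(\xi_e)$ uniformly on open edges, and from $\varphi$ on closed edges. Let $f$ be a flow with $\nabla f=v$ that depends only on the set of open edges. Then $\fr(v+z)=\fr(\nabla(\xi+f))$, and the shift by $f$ does not change the law on open edges. Conditioning on the open set, and applying the inequalities of Pinsker and Jensen, we get
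\begin{align}
\Delta(v)^2\le C_1\,\Ex\sum_{e\text{ closed}}f_e^2.\label{eq:closed}
\end{align}

If a rectangle has open crossings in both directions, all its open crossings lie in one open cluster. Let $\mathcal{K}$ be this cluster for the whole square, or an arbitrary cluster if a crossing is missing. Put $D_x=d(x,\mathcal{K})$.

Given $x$ and an integer $1\le r\le N$, choose nested squares $x\in S_0\subset S_1\subset\cdots$ with $\min(2^jr,N)$ nodes per side, ending with the whole square. If $S_j=I\times J$ and $S_{j+1}=I'\times J'$, put $R_j=I'\times J$. A left--right crossing of $R_j$ contains one of $S_j$, and is itself one of $S_{j+1}$. So if all these rectangles are crossed in both directions, then $\mathcal{K}$ meets $S_0$ and $D_x\le2r$. Lemma~\ref{lem:perc}, a union bound and the trivial bound $D_x\le2N$ give
\begin{align}
\Pr[D_x\ge r]\le C_2e^{-c_2r}\quad\text{for all }r\ge0.\label{eq:tail}
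\end{align}

Route the amount $v_x$ between each node $x$ and $\mathcal{K}$ along a shortest path $\gamma_x$. The amounts arriving in $\mathcal{K}$ sum to zero, so they can be balanced using open edges only. The resulting flow satisfies $\nabla f=v$ and
\[\sum_{e\text{ closed}}f_e^2\le\sum_{x,y}|v_x||v_y|\,|\gamma_x\cap\gamma_y|,\]
where $|\gamma_x\cap\gamma_y|$ counts common edges. This count is at most $\min(D_x,D_y)$, and it vanishes unless $\max(D_x,D_y)\ge d(x,y)/2$. By~\eqref{eq:tail}, its expectation is at most $C_3e^{-c_3d(x,y)}$. This symmetric kernel has bounded row sums, so~\eqref{eq:closed} gives $\Delta(v)^2=O(\|v\|^2)$.

\subsection{Proof of Lemma~\ref{lem:simple}}\label{app:simple}

Write $y$ for the observed vector.

(a) Let $\chi\in\Zs$ have entries $\pm1$, except for one zero if $n$ is odd, and put $m=\|\chi\|^2\ge n-1$. Consider $T=\sum_x\chi_x\sin(2\pi y_x)$. Its mean under $P_0$ is zero. For $0<\tau\le1/4$, its mean under $P_{\tau\chi}$ is
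\[\sum_x\chi_x\sin(2\pi\tau\chi_x)e^{-2\pi^2\sigma^2\deg x}\ge4\tau m\,e^{-2\pi^2\sigma^2D}.\]
Under both laws its variance is at most $(D+1)m$, since entries at distinct nonadjacent nodes are independent.

Take $\tau=C/\sqrt m$ with $C=C(D,\sigma)\ge1$ large, and let $n$ be large enough that $\tau\le1/4$. Chebyshev's inequality gives $\Delta(\tau\chi)\ge1/2$. Let $k=\lceil\tau/\eta\rceil\le2\tau/\eta$. By~\eqref{eq:sub},
\[\eps\ge\Delta(\tau\chi/k)\ge\frac1{2k}\ge\frac{\eta\sqrt m}{4C}.\]

(b) By symmetry of the errors we may write $z_j=\xi_j-\xi_{j-1}$, with $\xi_0=\xi_n$. Put $V_j=v_1+\dots+v_j$. Under $P_v$,
\[\Big|\frac1n\sum_{j=1}^ne^{2\pi\mathrm{i}(y_1+\dots+y_j)}\Big|=\Big|\frac1n\sum_{j=1}^ne^{2\pi\mathrm{i}(V_j+\xi_j)}\Big|.\]
The average on the right has variance at most $1/n$. For $v=0$, the statistic therefore tends in probability to $e^{-2\pi^2\sigma^2}$.

Now let $v$ equal $1/n$ on the first $\lfloor n/2\rfloor$ nodes, $-1/n$ on the last $\lfloor n/2\rfloor$ nodes, and zero elsewhere. The limit is then multiplied by $|2\int_0^{1/2}e^{2\pi\mathrm{i}t}dt|=2/\pi$. The two limits differ, so $\Delta(v)\to1$.

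\subsection{Proof of Lemma~\ref{lem:unwrap}}\label{app:unwrap}

Fix one endpoint of each edge as its \emph{base}, and measure distances to an edge from its base. Call a random node vector or flow \emph{$r$-local} if each entry is an odd measurable function of the errors $\xi_e$ within distance $r$ of that entry. Bounded entries then have mean zero. Families of entries at mutual distances greater than $2r$ are independent.

An \emph{$r$-state} is a pair of a bounded flow $F$ and an integer node vector $u$, both $r$-local, such that
\begin{enumerate}
\item[(S1)] $\hat z=\nabla F+u$ is almost surely a function of $Y$;
\item[(S2)] $|u_x|\le r^5$ and $\Pr[u_x\ne0]\le r^{-30}$ for all $x$.
\end{enumerate}
The adversary knows only $\hat z$. The decomposition into $F$ and $u$ is used in the analysis. Put $\delta_0=2^{-663}/A$.

\smallskip
\emph{Claim.} Let $r$ be large enough in terms of $A$. If $(F,u)$ is an $r$-state with $\|F\|_*\le\delta_0$, then there is an $r^{3/2}$-state $(F+g,u')$ with $\|g\|_*\le1/r$.
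\smallskip

We prove the claim in five steps and then iterate it. Let $K$ be the largest odd integer with $4^K\le r^{1/5}$, and set
\[\ell_0=2\lceil r\rceil,\qquad \ell_1=4^K\ell_0,\qquad \ell_2=4^K\ell_1.\]
For large $r$ we have $K\ge(\log_2r)/11$, $\ell_1\ge8r$, $\ell_2\ge8\ell_1$ and $2\ell_2\le r^{3/2}$.

\emph{Step 1: readings.} For a positive integer $\ell$, define
\[\psi_{x,\ell}(y)=\min\{1,\max\{0,\,2-d(x,y)/\ell\}\}.\]
The flow $\nabla^T\psi_{x,\ell}$ has entries of size at most $1/\ell$. It is supported on edges whose endpoints both have distance between $\ell$ and $2\ell$ from $x$. There are at most $2A^2\ell^2$ such edges, so $\|\nabla^T\psi_{x,\ell}\|^2\le2A^2$.

For $\ell\in\{\ell_0,\ell_1\}$, define the reading
\[Q(x,\ell)=\operatorname*{median}_{0\le t<K}\ \rd\big(\psi_{x,4^t\ell}^T\,\hat z\big).\]
Call $(x,\ell)$ \emph{noisy} if $|\psi_{x,4^t\ell}^T\nabla F|\ge1/2$ for more than $K/2$ values of $t$. By Chebyshev's inequality, each of these $K$ events has probability at most $8A^2\delta_0^2$. They are independent, because the corresponding annuli are at distance at least $2\ell>2r$ from each other. Hence
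\begin{align}
\Pr[(x,\ell)\text{ is noisy}]&\le(32A^2\delta_0^2)^{K/2}\nonumber\\
&\le2^{-660K}\le r^{-60}.\label{eq:noisy}
\end{align}
Suppose $(x,\ell)$ is not noisy and $u$ vanishes on $B(x,4^K\ell/2)\setminus B(x,\ell)$. Then a majority of the rounded values equal the sum of $u$ over $B(x,\ell)$, so
\begin{align}
Q(x,\ell)=\sum_{y\in B(x,\ell)}u_y.\label{eq:read}
\end{align}

\emph{Step 2: correction.} Fix an ordering of the nodes. A node $x$ is \emph{flagged} if $Q(x,\ell_0)\ne0$. It is a \emph{leader} if it is the first flagged node of $B(x,2\ell_1)$. At a leader $x$, let $c_x$ be $Q(x,\ell_1)$ truncated to absolute value at most $\lfloor4Ar^7\rfloor$. At all other nodes let $c_x=0$.

The new estimate is $\hat z-c$, which is again a function of $Y$. Put $w=u-c$. For large $r$,
\[|w_x|\le r^5+4Ar^7\le r^{15/2}.\]

\emph{Step 3: the new decomposition.} Join two nodes of $\supp w$ if their distance is at most $2\ell_1$. Call a component \emph{removable} if its diameter in $\G$ is at most $2\ell_1$ and $w$ sums to zero on it.

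For each node $y$ of a removable component with first node $y_0$, take the flow along a fixed shortest path whose image under $\nabla$ is $w_y(\one_y-\one_{y_0})$. Let $g$ be the sum of these flows, and put $u'=w-\nabla g$. Then $u'$ vanishes on removable components and equals $w$ elsewhere, and
\[\hat z-c=\nabla(F+g)+u'.\]
This gives (S1) and the size bound in (S2).

Changing the sign of $\xi$ changes the signs of the readings and preserves flags, leaders and components. So $c$, $w$, $g$ and $u'$ are odd. The entry $c_x$ depends only on $\hat z$ in $B(x,\ell_2/2)$, and $\hat z$ is $(r+1)$-local. Hence $w$ is $\ell_2$-local.

The values of $w$ on $B(y,4\ell_1)$ determine whether $y$ lies in a removable component and, if it does, that component. Only nodes within distance $2\ell_1$ of an edge contribute to $g$ on that edge. Since $6\ell_1+\ell_2\le r^{3/2}$, both $g$ and $u'$ are $r^{3/2}$-local.

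\emph{Step 4: mistakes become rarer.} Fix $x$. Put $\B=B(x,2\ell_2)$, $\B'=B(x,\ell_2)$ and $S=\B\cap\supp u$. Note that $|\B|\le Ar^3$. Consider the events
\begin{enumerate}
\item[(i)] no pair $(y,\ell_0)$ or $(y,\ell_1)$ with $y\in\B$ is noisy;
\item[(ii)] any two nodes of $S$ are within distance $2r$.
\end{enumerate}
We show that together they imply $u'_x=0$.

Readings centered in $\B'$ involve only nodes of $\B$. By (i) and~\eqref{eq:read}, every flagged node of $\B'$ is within distance $\ell_1/2$ of $S$. We may assume $w_x\ne0$. Then $x$ is in $S$ or is flagged, so some $o\in S$ has $d(x,o)\le\ell_1/2$.

By (ii), $S\subset B(o,2r)$. Hence all flagged nodes of $\B'$ lie in $B(o,\ell_1-2r)$. Moreover $B(o,3\ell_1)\subset\B'$. Put $m=\sum_{y\in S}u_y$, so that $|m|\le4Ar^7$. There are two cases.
\begin{itemize}
\item If $\B'$ has no flagged node, then $c$ vanishes on $\B'$, and~\eqref{eq:read} gives $m=Q(o,\ell_0)=0$.
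\item Otherwise the first flagged node $y$ of $\B'$ is the only leader in $\B'$. Since $S\subset B(y,\ell_1)$, equation~\eqref{eq:read} gives $c_y=m$.
\end{itemize}
In both cases $\B'\cap\supp w$ lies in $B(o,\ell_1)$, and $w$ sums to zero on it. This set has diameter at most $2\ell_1$, and its $2\ell_1$-neighborhood lies in $\B'$. It is therefore a removable component containing $x$, and $u'_x=0$.

Entries of $u$ at distance greater than $2r$ are independent. So (S2), \eqref{eq:noisy} and a union bound give
\[\Pr[u'_x\ne0]\le(2|\B|+|\B|^2)r^{-60}\le3A^2r^{-54}\le r^{-45}.\]
This completes (S2) for the new state.

\emph{Step 5: the added flow is small.} Let $e$ be an edge with base $x$. If (i) holds and $S$ is empty, then $w$ vanishes on $\B'$ and $g_e=0$. Thus $\Pr[g_e\ne0]\le3Ar^{-27}$. Also $|g_e|\le|\B|r^{15/2}\le Ar^{21/2}$. Hence $\Ex g_e^2\le3A^3r^{-6}$.

The entries of $g$ have mean zero, and each is correlated with at most $4A^2r^3$ entries. Bounding the covariance matrix by its absolute row sums gives
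\[\|g\|_*^2\le12A^5r^{-3}\le r^{-2}.\]
This proves the claim.

\emph{Iteration.} Put $r_0=3/\lambda$ and
\[F_0=\xi-\rd(\xi),\qquad u_0=z-\rd(z)-\nabla F_0.\]
Both are $1$-local, and $u_0$ is an integer vector with entries of size at most $A$. The vector $z-\rd(z)$ is almost surely a function of $Y$. If $u_0$ is nonzero at $x$, then some edge at $x$ has $|\xi_e|\ge1/(2A)$. For small $\sigma$, this has probability at most
\[2Ae^{-1/(8A^2\sigma^2)}\le e^{-1/(10A^2\sigma^2)}=r_0^{-30}.\]
So $(F_0,u_0)$ is an $r_0$-state. We have $\|F_0\|_*\le\sigma$. For small $\sigma$, a Gaussian tail bound also gives
\[\|F_0-\xi\|_*^2=\Ex\rd(\xi_e)^2\le4\Ex\big[\xi_e^2;\,|\xi_e|\ge\tfrac12\big]\le r_0^{-2}.\]

Let $r_{j+1}=r_j^{3/2}$. If $\sigma$ is small enough in terms of $A$, then $r_0$ is large enough for the claim, $\sum_j1/r_j\le2/r_0$, and $\sigma+2/r_0\le\delta_0$. The claim can therefore be applied repeatedly. It yields $r_j$-states $(F_j,u_j)$ with $\|F_j-\xi\|_*\le3/r_0=\lambda$.

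Stop when $nr_j^{-30}\le\lambda$, which takes $O(\log\log n)$ rounds. The lemma holds with $h=F_j-\xi$ and $u=u_j$.

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

Choose $R$ with $2\Phi(R/2)-1\ge\sqrt{1-\alpha}$. First let $v\in\Zs$ satisfy $0<\rho\le R$, where $\rho=\rho(v)$. We use $X_v\sim N(0,\rho^2)$ and $U_v$ from Appendix~\ref{app:screen}.

Put $\psi=L^+v/\sigma^2$, so that $X_v=\psi^Tz$ and $\|\nabla^T\psi\|=\rho/\sigma$. With $\hat z$ from Lemma~\ref{lem:unwrap}, put $\hat X=\psi^T\hat z$ and $\delta=\lambda/\sigma$. When $u=0$ we have $\hat X-X_v=(\nabla^T\psi)^Th$. Chebyshev's inequality therefore gives
\[\Pr\big[|\hat X-X_v|\ge\rho\sqrt\delta\big]\le\delta+\lambda.\]
Bounding the Gaussian density gives $\Pr[|X_v-\rho^2/2|\le\rho\sqrt\delta]\le\sqrt\delta$. So the events
\[E=\{X_v>\rho^2/2\},\qquad \hat E=\{\hat X>\rho^2/2\}\]
differ with probability at most $\beta=\sqrt\delta+\delta+\lambda$.

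The event $\hat E$ is determined by $Y$, and $E=\{U_v>1\}$. By the Cauchy--Schwarz inequality and~\eqref{eq:gauss},
\begin{align*}
\Delta(v)&\ge\Ex\big[U_v-1;\,\hat E\big]\\
&\ge\Ex\big[U_v-1;\,E\big]-\sqrt{\beta\,\Ex(U_v-1)^2}\\
&=\Delta^\circ(v)-\sqrt{\beta\,(e^{\rho^2}-1)}.
\end{align*}
The ratio $\sqrt{e^{\rho^2}-1}/(2\Phi(\rho/2)-1)$ is bounded on $(0,R]$. The number $\beta$ depends only on $A$ and $\sigma$, and tends to zero with $\sigma$. Hence, for $\sigma\le\sigma_0(A,\alpha)$,
\[\Delta(v)\ge\sqrt{1-\alpha}\,\Delta^\circ(v)\quad\text{whenever }\rho(v)\le R.\]

Now let $v$ attain $\eps^\circ$. If $\rho(v)\le R$, we are done. Otherwise $v'=Rv/\rho(v)$ also satisfies $\|v'\|_\infty\le\eta$, and $\eps\ge\Delta(v')\ge1-\alpha\ge(1-\alpha)\eps^\circ$.

\subsection{Proof of Corollary~\ref{cor:main}}\label{app:cor}

Part 1 is Lemma~\ref{lem:simple}(b). The lower bound in part 2 is Lemma~\ref{lem:simple}(a), and the upper bound for $d=2$ is Theorem~\ref{thm:high}.

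The eigenvalues of $L$ on $\mathbb{T}_N^d$ are indexed by the integer vectors $k\in(-N/2,N/2]^d$. They satisfy
\[\textstyle \lambda_k=4\sum_i\sin^2(\pi k_i/N)\ge16\|k\|^2/N^2,\]
and $L^+_{xy}=n^{-1}\sum_{k\ne0}\lambda_k^{-1}e^{2\pi\mathrm{i}k\cdot(x-y)/N}$. By the Hausdorff--Young inequality,
\[\sum_y|L^+_{xy}|^5\le\Big(\frac1n\sum_{k\ne0}\lambda_k^{-5/4}\Big)^4.\]
For $d\ge3$ we have $\sum_{k\ne0}\|k\|^{-5/2}=O(N^{d-5/2})$, so the right side is bounded uniformly in $N$. Theorem~\ref{thm:screen} with $q=5$ completes part 2.

The eigenvalue bound gives $\rho(v)\le\eta N\sqrt n/(4\sigma)$ whenever $\|v\|_\infty\le\eta$. The eigenvector $v_x=\eta\cos(2\pi x_1/N)$ has squared norm $\eta^2n/2$ and eigenvalue at most $4\pi^2/N^2$. It therefore satisfies
\[\rho(v)\ge\frac{\eta N\sqrt n}{\sqrt8\,\pi\sigma}.\]
These two estimates give the orders of $\eps^\circ$ stated earlier. For $d=2$ and $\eta=1/n$, the last bound equals $1/(\sqrt8\,\pi\sigma)$. So $\eps^\circ\to1$ as $\sigma\to0$, uniformly in $N$, and Theorem~\ref{thm:low} with $A=5$ proves part 3.

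Finally, for $d=2$ let $\sigma_c$ be the infimum of those $\sigma$ for which $\eps\to0$. Parts 2 and 3 give $0<\sigma_c\le0.27$. The last assertion follows because $\eps$ is nonincreasing in $\sigma$.

\end{document}
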